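\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\Lin}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\aref}{a_{\rm ref}}
\newcommand{\hN}{\widehat N}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Global Identifiability and Calibration of Wing Damage from a Short Tip Record: An Euler--Bernoulli Beam in a Linearized Compressible Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
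Fluid-structure interaction (FSI) models are calibrated to infer wing damage from a few sensors, usually with no guarantee that the data determine the damage or that the iteration finds it. We prove both for an Euler--Bernoulli cantilever with known mass and unknown $H^2$ bending stiffness, loaded by a known linear flow that does not depend on the damage. The load may be nonlocal, nonsymmetric and arbitrarily strong. It must satisfy an energy bound and a finite-speed bound, which we verify for the three-dimensional Euler equations linearized about a smooth steady flow past a smooth body. The tip deflection and slope produced by a tip force and a tip moment, recorded for an arbitrarily short time, determine the stiffness. Under a priori bounds, the determination is H\"older stable away from the root. If the stiffness at the tip is also known, a derivative-free iteration recovers the field from every admissible initial guess with four black-box FSI solves per step. With small data and solver errors of size $\delta$, which may be discontinuous, it reaches accuracy $O(\delta^\varepsilon)$ away from the root, for some $\varepsilon>0$, in $O(\log\delta^{-1}/\log\log\delta^{-1})$ steps. Without the finite-speed bound, uniqueness can fail.
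\end{abstract}

\noindent\textbf{Keywords:} Fluid-structure interaction; Damage detection; Identifiability; Derivative-free calibration; Global convergence

\section{Introduction}

Monitoring a wing in flight means inferring a function, the loss of stiffness along the span, from a few sensors whose signals are shaped by the surrounding air. Cao and Huang~\cite{CH} treated this as a Bayesian calibration problem $y=\G(\theta)+\eta$, where $\G$ is a non-differentiable embedded boundary solver. They recovered five modes of a damage field from twelve sensors by unscented Kalman inversion (UKI)~\cite{HSS}. They also proved convergence and an error bound when $\G$ is linear and injective. The damage-to-data map is nonlinear even for a linear flow, so three questions remain:
\begin{itemize}
\item Can finitely many sensors determine the whole damage field in the presence of the flow?
\item Can a black-box method find it from any initial guess, despite local minima and discontinuous solver errors?
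\item Must the number of solves grow with the number $N_\theta$ of unknowns? UKI takes $2N_\theta+1$ per iteration.
\end{itemize}

For a beam in vacuum, uniqueness from spectral data is classical; see Barcilon~\cite{Bar} and Gladwell~\cite{Gla}, and Yurko~\cite{Yur} for general ordinary differential operators. Identification from time records has been studied by Chang and Guo~\cite{CG}, by Kawano~\cite{Kaw} for short records, and by Sebu~\cite{Seb} with viscous damping. El-Hindi~\cite{ElH} recently used short records to recover damping in a Timoshenko beam. These works concern equations that are local along the beam. A flow carries signals from one section to another, has memory, and can supply energy, so the loaded wing is neither self-adjoint nor governed by an ordinary differential operator. For a coupled acoustic and plate system, Liu~\cite{Liu} proved uniqueness and stability for a source term. We know of no earlier global uniqueness or convergence theorem for the stiffness of a wing coupled to a three-dimensional flow.

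Exponential weights are a known route to global results. They underlie the uniqueness method of Bukhgeim and Klibanov~\cite{BK}, Klibanov's convexification~\cite{Kli}, and the iteration of Baudouin, de Buhan and Ervedoza~\cite{BBE}, which is the closest in spirit to ours. Those algorithms minimize weighted residuals of the governing equations and therefore need access to them. Here the weight comes only from processing the solver output at complex frequencies, where the response localizes as in Simon's local Borg--Marchenko theorem~\cite{Sim}. The decaying waves we construct are analogues of the Weyl solutions in~\cite{Yur}.

We consider a cantilever in pure bending, with known mass and a known linear aerodynamic load satisfying Assumption~\ref{as}. The contributions are as follows.
\begin{itemize}
\item One sensor station at the tip, two load cases and an arbitrarily short record determine any positive $H^2$ stiffness. Under a priori bounds we obtain H\"older stability away from the root, and posterior consistency.
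\item Given those bounds and the tip stiffness, a non-intrusive iteration converges from every admissible initial guess, up to a H\"older error away from the root. It uses four FSI solves per step for the whole field.
\item The assumption holds for the Euler equations linearized about any smooth steady flow past a smooth body of the kind described in Section~\ref{sec:fsi}. Its finite-speed part cannot be dropped.
\end{itemize}
The results do not cover the nonlinear shell and buffeting flow computed in~\cite{CH}, and the iteration is not UKI.

Section~\ref{sec:cal} presents the calibration problem, the algorithm and the main theorems. Section~\ref{sec:fsi} treats the Euler equations, Section~\ref{sec:ex} gives two model problems, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Calibration of the Damage Field}\label{sec:cal}

\subsection{Forward Problem}

The wing occupies $0\le x\le1$, with the tip at $x=0$ and a clamped root at $x=1$. Its mass per unit span $\varrho$ is known. Its bending stiffness is $a=(1-\omega)EI$, where $\omega$ is the damage field. Both $\varrho$ and $a$ belong to
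\[
\U_K=\{a\in H^2(0,1;\R):\ a\ge 1/K,\ \|a\|_{H^2}\le K\}.
\]
Perturbations start from rest, and $s$ is the Laplace variable. Write $\|\cdot\|_p$ for the norm of $L^p(0,1)$. For real Lipschitz $\psi$, set
\[
V=\{u\in H^2(0,1;\C):u(1)=u'(1)=0\},\qquad
\|u\|_{s,\psi}^2=\sum_{j=0}^2|s|^{2-j}\|e^{\psi}u^{(j)}\|_2^2 .
\]
Let $J_xu=(u(x),u'(x))^T$. A force and moment $f\in\C^2$ applied at $x'$ produce the deflection $u\in V$ given by
\begin{equation}\label{eq:fw}
B_a(u,w):=\int_0^1(a\,u''w''+s^2\varrho\,uw)\,dx+\A(s;u,w)=f\cdot J_{x'}w\qquad(w\in V).
\end{equation}
Dot products are bilinear. The form $\A$ is the aerodynamic load.

\begin{assumption}\label{as}
The form $\A(s;\cdot,\cdot)$ is bilinear and bounded on $V$, independent of $a$, and holomorphic for $\re s>\sigma_0\ge1$. It satisfies $\A(\bar s;\bar u,\bar w)=\overline{\A(s;u,w)}$. There are $M,c_F\ge0$ such that
\begin{align}
\re\big(\bar s\,\A(s;u,\bar u)\big)&\ge-M\|u\|_{s,0}^2,\label{eq:A1}\\
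|\A(s;u,w)|&\le M\|u\|_{s,\psi}\big(\|e^{-\psi}w\|_2+(\re s)^{-1}\|e^{-\psi}w'\|_2\big).\label{eq:A2}
\end{align}
Here \eqref{eq:A1} holds for $\re s>\sigma_0$, and \eqref{eq:A2} holds whenever $\re s>\sigma_0+c_F\|\psi'\|_\infty$.
\end{assumption}

The first inequality allows the energy to grow exponentially, so flutter is not excluded. The second expresses finite speed: a delay $|x-x'|/c_F$ contributes a factor $e^{-\re s|x-x'|/c_F}$, which offsets the weight. No smallness of $M$ is required.

For some $\sigma_1$ and all $\re s\ge\sigma_1$, inequality \eqref{eq:A1} and interpolation give $\re(\bar sB_a(u,\bar u))\ge\|u\|_{s,0}^2$. Also $|J_xu|\le C|s|^{-1/4}\|u\|_{s,0}$. By Lax--Milgram, \eqref{eq:fw} and its transpose are uniquely solvable. Defining $H_a^{x,x'}(s)f=J_xu$, we have
\begin{equation}\label{eq:H}
\|u\|_{s,0}\le C|s|^{3/4}|f|,\qquad |H_a^{x,x'}(s)|\le C|s|^{1/2}.
\end{equation}
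The response $y_a^{x,x'}(t)$ to ramp loads is the inverse Laplace transform of $s^{-2}H_a^{x,x'}$. It is real, causal and $O(e^{\sigma_1t})$. On bounded intervals it is H\"older continuous with exponent $1/4$, uniformly in $a$. Fix any $T>0$. The observation is
\[
\G(a)=y_a^{0,0}\big|_{[0,T]}\in C([0,T];\R^{2\times2}).
\]
We measure errors in the weak norm $[e]=\sup_{t\le T}|\int_0^te\,dt'|$, which is at most $T\sup|e|$.

\subsection{Calibration Algorithm}

Suppose that the stiffness is wanted on $[0,\ell]$ with $0<\ell<1$, and put $x_0=(1+\ell)/2$. Define
\[
\nu_a=(\varrho/a)^{1/4},\qquad \tau_a(x)=\int_0^x\nu_a,\qquad
A_a=\Big(\frac{a(0)\varrho(0)^3}{a\varrho^3}\Big)^{1/8}.
\]
Let $\bar\nu$ be the supremum of $\|\nu_a\|_\infty$ over $a,\varrho\in\U_K$. The algorithm has two parameters, $\xi_0$ and $\gamma$. For $\xi\ge\xi_0$, set
\[
k=\gamma+i\xi,\qquad s=-ik^2,\qquad
x_\xi=\begin{cases}x_0,&\xi<\gamma,\\0,&\xi\ge\gamma,\end{cases}\qquad \Xi=e^{4\bar\nu\gamma}.
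\]
Given a current guess $b$, put $e_1=(1,0)^T$ and $l=(k\nu_b(x_\xi),1)^T$. Determine $f,g\in\C^2$ from
\begin{equation}\label{eq:fg}
e_1\cdot H_b^{0,0}f=1,\quad l\cdot H_b^{x_\xi,0}f=0,\qquad
g\cdot H_b^{0,0}e_1=1,\quad g\cdot H_b^{0,x_\xi}l=0 .
\end{equation}
These combinations of the load cases select the wave $e^{-k\tau_b}$. The processed misfit and its approximate linearization are
\begin{equation}\label{eq:Psi}
\Psi_{a,b}(\xi)=k^{-4}g\cdot(H_b^{0,0}-H_a^{0,0})f,\qquad
(\Lin_bq)(\xi)=\int_0^1q\,A_b^2\nu_b^4\,e^{-2k\tau_b}\,dx .
\end{equation}
The operator $\Lin_b$ is explicit and does not involve the fluid. Let $\aref\in\U_K$ be the true stiffness, and let $\U^0=\{a\in\U_K:a(0)=\aref(0)\}$.

\begin{algorithm}[ht]
\caption{Calibration at Complex Frequencies}\label{alg}
\begin{algorithmic}[1]
\State Choose any $a_0\in\U^0$.
\For{$n=0,1,\dots$}
\State With $b=a_n$, run the FSI solver on $[0,T]$ for a ramp force and a ramp moment at each of $0$ and $x_0$. These four runs approximate $y_b^{0,0}$, $y_b^{x_0,0}$ and $y_b^{0,x_0}$.
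\State For each measured or simulated record $\widetilde y$, form $\widetilde H(s)=s^2\int_0^Te^{-st}\widetilde y(t)\,dt$.
\State Use these matrices in \eqref{eq:fg} and \eqref{eq:Psi} to obtain an approximation $\widetilde\Psi_n$ of $\Psi_{\aref,b}$.
\State $a_{n+1}=\argmin_{a\in\U^0}\|\widetilde\Psi_n-\Lin_{b}(a-b)\|_{L^2(\xi_0,\Xi)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The last step is a linear least-squares problem on a convex set that is compact in $C[0,1]$. Its solution is unique because the Laplace transform is injective. The four runs are independent, and no adjoint solver is used.

\subsection{Theoretical Analysis}

\begin{theorem}[Global Convergence]\label{th:conv}
Let Assumption~\ref{as} hold, and let $T>0$ and $0<\ell<1$. There are positive constants $\xi_0,\gamma_0,D,c,C$, depending only on $K,M,\sigma_0,c_F,T,\ell$, with the following property. Let $\aref\in\U_K$, $a_0\in\U^0$ and $\gamma\ge\gamma_0$. Suppose that the measured record and every solver output have error at most $\delta\le e^{-D\gamma}$ in the norm $[\,\cdot\,]$. Then Algorithm~\ref{alg} is well defined, and for all $n$
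\begin{equation}\label{eq:main}
\max_{[0,\ell]}|a_n-\aref|\le Ce^{\bar\nu\gamma}\gamma^{-n/10}+e^{-c\gamma}.
\end{equation}
In particular, for small $\delta>0$ take $\gamma=D^{-1}\log\delta^{-1}$ and $\varepsilon=c/D$. The error is then at most $2\delta^{\varepsilon}$ for all $n\ge C\log\delta^{-1}/\log\log\delta^{-1}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

Only the size of the solver error matters. It may jump as a function of $a$, as happens when an embedded boundary crosses a mesh node.

The main step is Proposition~\ref{pr:key}. For \emph{any} two admissible fields with the same tip value, $\Psi_{a,b}$ equals $\Lin_b(a-b)$ up to a relative error $O(\gamma^{-1/4})$ and an exponentially small term. This is a global form of the tangential cone condition~\cite{HNS}. The weight $e^{-2\gamma\tau}$ emphasizes the place where $a$ and $b$ first separate, and there the problem is nearly linear. Bending waves of high frequency outrun the fluid, which therefore cannot bring in larger signals from elsewhere.

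\begin{theorem}[Identifiability]\label{th:id}
Let Assumption~\ref{as} hold, and let $T>0$ and $0<\ell<1$. There are $C,\varepsilon'>0$, with the same dependence as above, such that
\[
\max_{[0,\ell]}|a-b|\le C\,[\G(a)-\G(b)]^{\varepsilon'}\qquad\text{for all }a,b\in\U_K .
\]
In particular, two positive $H^2$ stiffnesses with the same record agree on $[0,1]$.
\end{theorem}

\begin{corollary}[Noisy Samples]\label{co:stat}
Let Assumption~\ref{as} hold and let $\aref\in\U_K$. Observe $y_j=\G(\aref)(jT/N_t)+\eta_j$ for $1\le j\le N_t$. The entries of the $\eta_j$ are independent $\mathcal N(0,\sigma_\eta^2)$ variables, with $\sigma_\eta>0$ fixed.
\begin{itemize}
\item For every prior on $\U_K\subset C[0,1]$ whose support contains $\aref$, the posterior mass of each neighborhood of $\aref$ tends to one in probability as $N_t\to\infty$.
\item Suppose that $\aref(0)$ is known, the solver error is at most $N_t^{-1/4}$, and $N_t$ is large. Then $O(\log N_t/\log\log N_t)$ solves give an estimate $a_n$ with
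\[
P\Big(\max_{[0,\ell]}|a_n-\aref|\le CN_t^{-\varepsilon/4}\Big)\ge99.7\%,
\]
where $C$ may also depend on $\sigma_\eta$.
\end{itemize}
\end{corollary}
\begin{proof}Theorem~\ref{th:id} and Corollary~\ref{co:stat} are proved in Appendix~\ref{app:id}.\end{proof}

\section{Fluid-Structure Interaction}\label{sec:fsi}

\subsection{Governing Equations}

Let $\Omega_F\subset\R^3$ be the exterior of a compact body with smooth boundary $\Gamma$. The normal $n$ points into the fluid. Let $(\bar\rho,\bar v,\bar p)$ be a steady Euler flow of a perfect gas, with sound speed $\bar c$ and $\bar v\cdot n=0$. We assume that it is smooth and bounded with all derivatives, and that $\bar\rho$ and $\bar p$ have positive lower bounds.

The span coordinate is a smooth Lipschitz function $X:\R^3\to\R$ with $X\ge0$ on $\Gamma$. We assume that
\begin{equation}\label{eq:area}
\operatorname{area}(\Gamma\cap\{x\le X\le x'\})\le C(x'-x)\qquad(0\le x<x'\le1),
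\end{equation}
which allows sweep, taper and a rounded tip. The part $X>1$ is rigid, and $u\in V$ is extended by zero. Sections move vertically, so the normal displacement is $\zeta[u]=n_3\,u\circ X$.

Let $p,v,\varsigma$ be the perturbations of pressure, velocity and entropy, and let $W=(p/(\bar c\sqrt{\bar\rho}),\sqrt{\bar\rho}\,v,\varsigma)$. The linearized Euler equations are
\begin{equation}\label{eq:euler}
\mathsf LW:=sW+\sum_{j=1}^3\mathsf A_j\partial_jW+\mathsf BW=0,\qquad
\sum_jz_j\mathsf A_j=(\bar v\cdot z)I+\bar c\begin{bmatrix}0&z^T&0\\z&0&0\\0&0&0\end{bmatrix},
\end{equation}
with $\mathsf B$ smooth and bounded. The linearized slip condition~\cite{Mye} is
\begin{equation}\label{eq:slip}
v\cdot n=(s+\bar v\cdot\nabla+b_0)\zeta[u]\quad\text{on }\Gamma,\qquad b_0=-n\cdot(n\cdot\nabla)\bar v .
\end{equation}
Vertical motion preserves the projected area $n_3\,dS$, so the linearized load is
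\begin{equation}\label{eq:load}
\A(s;u,w)=\int_\Gamma\big(p+(\partial_3\bar p)\,u\circ X\big)\,\zeta[w]\,dS .
\end{equation}
The pressure trace is understood in $H^{-1/2}(\Gamma)$.

\subsection{The Aerodynamic Load}

\begin{theorem}[Linearized Euler Flow]\label{th:euler}
In this setting, for large $\re s$ and every $u\in V$, equations \eqref{eq:euler}--\eqref{eq:slip} have a unique solution $W\in L^2(\Omega_F)$. The load \eqref{eq:load} satisfies Assumption~\ref{as}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:euler}.\end{proof}

Hence all results of Section~\ref{sec:cal} hold for this coupled system, for every ratio of fluid mass to structural mass. The fluid is never observed. For a flat panel in uniform potential flow, an explicit reduction of the flow to a delayed load is known~\cite{CLW}. Our proof replaces that formula with geometric optics near $\Gamma$.

\section{Model Problems}\label{sec:ex}

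\subsection{Piston and Strip Theories}

Suppose that each section is loaded independently, so that $\A=\int_0^1z(x,s)uw\,dx$. Let $z$ be holomorphic in $s$, with $z(x,\bar s)=\overline{z(x,s)}$ and $|z|\le M|s|$. Then Cauchy--Schwarz gives Assumption~\ref{as} with $c_F=0$. This covers piston theory, where $z$ is proportional to $s$. It also covers sectional models whose lift response to a step in plunge velocity has uniformly bounded variation.

\subsection{A Load That Hides the Damage}

The next example shows that Theorem~\ref{th:id} does not hold merely because the load is of lower order than the beam operator.

\begin{proposition}\label{pr:counter}
Let $\varrho=1$, and let $\omega\in C_c^\infty(\frac14,\frac12)$ be nonzero with $0\le\omega<1$. Put $a=1-\omega$ and $b=1-\omega(\cdot-\frac14)$. There is a load of rank at most four for which $y_a^{0,0}(t)=y_b^{0,0}(t)$ for all $t$. It satisfies Assumption~\ref{as} with \eqref{eq:A2} required only for $\psi=0$.
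\end{proposition}
\begin{proof}See Appendix~\ref{app:counter}.\end{proof}

\section{Conclusion}\label{sec:con}

For a bending wing in a known linear flow satisfying Assumption~\ref{as}, a short tip record identifies the damage. Given a priori bounds and the tip stiffness, the damage can be computed away from the root, from any admissible initial guess, with four black-box solves per step. Several problems remain open.
\begin{itemize}
\item The constants are not optimized, the H\"older exponents may be very small, and we count solves without regard to the cost of making each one accurate. The algorithm has not been tested numerically.
\item The proof uses the unbounded speed of Euler--Bernoulli waves. Torsion, shear deformation and shells need further arguments.
\item Theorem~\ref{th:euler} excludes shocks, sharp trailing edges, and steady flows that depend on the damage. Nonlinear buffet is not treated.
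\end{itemize}

\appendix
\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}

We take $\xi_0$ large and $\gamma,\xi\ge\xi_0$. Until Section~\ref{ss:it}, constants are independent of $\xi_0,\gamma,\xi$ and of the fields in $\U_K$. Put
\[
k'=-ik=\xi-i\gamma,\qquad \gamma_-=\min(\gamma,\xi).
\]
The roots of $\lambda^4=-s^2$ are $\pm k,\pm k'$, and $\re s=2\gamma\xi\ge\xi_0|k|$. Thus \eqref{eq:A2} applies whenever $|\psi'|\le\bar\nu|k|$, and gives
\begin{equation}\label{eq:form}
|\A(s;u,w)|\le C|k|^{-2}\|u\|_{s,\psi}\|w\|_{s,-\psi}.
\end{equation}
The term $w''$ can be omitted from the last norm. The transposed form also satisfies \eqref{eq:form}, but with that term retained.

\subsection{Waves in the Loaded Beam}

In this subsection we drop the subscript $a$ from $\nu,\tau,A$. For a tip load $f$, write $\widehat f=(k^{-3}f_{(1)},k^{-2}f_{(2)})$.

\begin{lemma}\label{le:Z}
Let $\psi(0)=0$, $|\psi'|\le\bar\nu|k|$ and $h\in L^2$. Let $u\in V$ solve $B_a(u,w)=f\cdot J_0w+\int hw''$ for all $w\in V$, or the transposed equation. There are absolutely continuous functions $Z_\lambda$, $\lambda\in\{\pm k,\pm k'\}$, linear in $(f,h)$, such that with $S=\|e^\psi Z\|_\infty+|k|^{-2}\|e^\psi h\|_2$,
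\begin{gather}
\|e^\psi(Z_\lambda'-\lambda\nu Z_\lambda)\|_1\le C|k|^{-1}(S+\|e^\psi h\|_1),\label{eq:Z1}\\
u^{(j)}=A\sum_\lambda(\lambda\nu)^jZ_\lambda+k^je^{-\psi}R_j,\qquad\|R_j\|_\infty\le CS/|k|\quad(j=0,1),\label{eq:Z2}\\
\widehat f=a(0)\sum_\lambda\big((\lambda\nu(0)/k)^3,-(\lambda\nu(0)/k)^2\big)Z_\lambda(0)+O(S/|k|).\label{eq:Z3}
\end{gather}
If $h=0$, then \eqref{eq:Z2} also holds for $j=2$, with $\|R_2\|_2$ in place of $\|R_2\|_\infty$ in the transposed case.
\end{lemma}

\begin{proof}
By \eqref{eq:form} and the Riesz theorem, the load acts on $w$ as $\sum_{j=0}^2\int G_jw^{(j)}$. Here $G_j$ is linear in $u$, $\|e^\psi G_j\|_2\le C|k|^{-j}\|u\|_{s,\psi}$, and $G_2=0$ in the direct case. Set $m_2=au''+G_2-h$ and $m_3=m_2'-G_1$. The equation says that
\[
m_3'=k^4\varrho u-G_0,\qquad f=(m_3(0),-m_2(0)).
\]
Therefore $Y=(u,u'/k,m_2/k^2,m_3/k^3)^T$ satisfies
\[
Y'=k\begin{bmatrix}0&1&0&0\\0&0&1/a&0\\0&0&0&1\\\varrho&0&0&0\end{bmatrix}Y+F,\qquad
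F=\Big(0,\frac{h-G_2}{ak},\frac{G_1}{k^2},-\frac{G_0}{k^3}\Big)^T .
\]
Let $\Omega=\diag(\lambda/k)$ and $\mathsf V=((\lambda/k)^j)_{j,\lambda}$, $0\le j\le3$. The displayed matrix equals $P\nu\Omega P^{-1}$, where $P=A\diag(1,\nu,a\nu^2,a\nu^3)\mathsf V$. Since $\mathsf V$ is a Fourier matrix, every diagonal entry of $P^{-1}P'$ is $\frac14(\log(A^4a^2\nu^6))'=0$. So there is an off-diagonal $\mathsf Q$, bounded in $H^1$, with $\nu(\Omega\mathsf Q-\mathsf Q\Omega)=P^{-1}P'$. Substituting $Y=P(I+\mathsf Q/k)Z$ gives
\[
|Z'-k\nu\Omega Z|\le C|k|^{-1}(1+|\mathsf Q'|)|Z|+C|F| .
\]
Next, $\|u\|_{s,\psi}\le C|k|^2S+C\|e^\psi G_2\|_2$, and the last term can be absorbed. Hence $\|e^\psi G_j\|_2\le C|k|^{2-j}S$, which proves \eqref{eq:Z1}. The other claims follow from the components of $Y$ and from $u''=(m_2-G_2+h)/a$.
\end{proof}

\begin{lemma}\label{le:wave}
For each $\kappa\in\{k,k'\}$ there is a tip load $f_\kappa$ whose response $\phi_\kappa$ satisfies, for $j=0,1,2$,
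\begin{equation}\label{eq:wave}
\phi_\kappa^{(j)}=A\nu^j\Big[(-\kappa)^je^{-\kappa\tau}+\sum_{\lambda\in\{k,k'\}}r_{\kappa\lambda}\lambda^je^{-\kappa\tau(1)-\lambda(\tau(1)-\tau)}+k^je^{-\kappa\tau}R_j\Big],
\end{equation}
with constants $|r_{\kappa\lambda}|\le C$ and with $\|R_j\|_\infty\le C/|k|$. Moreover,
\begin{equation}\label{eq:tip}
\widehat f_\kappa=-a(0)\big((\kappa\nu(0)/k)^3,(\kappa\nu(0)/k)^2\big)+O\big(|k|^{-1}+e^{-(\re\kappa+\gamma_-)\tau(1)}\big).
\end{equation}
The same holds for the transposed equation, with $\|R_2\|_2$ in place of $\|R_2\|_\infty$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{le:Z} with $h=0$ and $\psi=(\re\kappa)\tau$. Let $\tilde\kappa$ be the other element of $\{k,k'\}$. Put $x_e=1$ if $\re\kappa>\re\tilde\kappa$, and $x_e=0$ otherwise. Consider any solution with $Z_{-\kappa}(0)=c_1$ and $Z_{-\tilde\kappa}(x_e)=0$.

Integrate \eqref{eq:Z1} from $0$ for $Z_{-\kappa}$, from $x_e$ for $Z_{-\tilde\kappa}$, and from $1$ for $Z_k,Z_{k'}$. In these directions all weighted propagators have modulus at most one. Up to errors $O(e^{-\psi}S/|k|)$, we get
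\[
Z_{-\kappa}=c_1e^{-\kappa\tau},\qquad Z_{-\tilde\kappa}=0,\qquad Z_\lambda=Z_\lambda(1)e^{-\lambda(\tau(1)-\tau)}\quad(\lambda=k,k').
\]
By \eqref{eq:Z2}, the conditions $u(1)=u'(1)=0$ give $Z_\lambda(1)=c_1r_{\kappa\lambda}e^{-\kappa\tau(1)}$ up to the same error, where $\sum_\lambda r_{\kappa\lambda}=-1$ and $\sum_\lambda\lambda r_{\kappa\lambda}=\kappa$. Thus $S\le C|c_1|+CS/|k|$, and so $S\le C|c_1|$.

In particular, the linear map $f\mapsto(Z_{-\kappa}(0),Z_{-\tilde\kappa}(x_e))$ on $\C^2$ is injective. It is therefore onto, and we take $c_1=1$.
\end{proof}

We call the sum in \eqref{eq:wave} the echo. Its size relative to the first term is $O(e^{-(\re\kappa+\gamma_-)(\tau(1)-\tau)})$, which is small on $[0,x_0]$. By \eqref{eq:tip}, $\widehat f_k$ and $\widehat f_{k'}$ form a uniformly well-conditioned basis of $\C^2$.

\begin{lemma}\label{le:res}
Let $\xi\le\gamma$, $\psi(0)=0$ and $0\le\psi'\le\xi\nu$. If $v\in V$ and $B_a(v,w)=\int hw''$ for all $w\in V$, then
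\[
\|e^\psi v\|_\infty\le C|k|^{-1}\|e^\psi h\|_1+C|k|^{-3}\|e^\psi h\|_2 .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:Z}. Put $Z_\pm=(Z_{\pm k},Z_{\pm k'})$, $S_\pm=\|e^\psi Z_\pm\|_\infty$ and $\mathcal E=|k|^{-1}(S+\|e^\psi h\|_1)$. Integrating $Z_-$ from the tip and $Z_+$ from the root gives
\[
S_-\le|Z_-(0)|+C\mathcal E,\quad S_+\le e^{\psi(1)}|Z_+(1)|+C\mathcal E,\quad|Z_+(0)|\le e^{-c\xi}S_++C\mathcal E .
\]
Equation \eqref{eq:Z3} with $f=0$ gives $|Z_-(0)|\le C|Z_+(0)|+C\mathcal E$. The root conditions give $e^{\psi(1)}|Z_+(1)|\le CS_-+C\mathcal E$. For large $\xi_0$ it follows that $S_\pm\le C\mathcal E$. Absorb $|k|^{-1}\|e^\psi Z\|_\infty$ and use \eqref{eq:Z2}.
\end{proof}

\subsection{The Point of Separation}

Let $a,b\in\U_K$ with $a(0)=b(0)$. Define
\[
q=a-b,\qquad Q(x)=\int_0^x|q|,\qquad \mu=\gamma^{-7/4},\qquad x_1=\max\{x\le x_0:Q(x)\le\mu\},
\]
\[
N=\|qe^{-2\gamma\tau_a}\|_2,\qquad E=e^{-2\gamma\tau_a(x_1)},\qquad E_0=e^{-2\gamma\tau_a(x_0)},\qquad \hN=N+E/\mu .
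\]
Note that $E_0\le E\le\mu\hN$. Since $q(0)=0$ and $|q'|\le C$, we have
\begin{equation}\label{eq:sep}
q^2\le CQ,\qquad|\tau_a-\tau_b|\le CQ,\qquad|q(x)|\le C\big(\sqrt\mu+(x-x_1)_+\big).
\end{equation}
In particular, $e^{-\gamma\tau_a}$ and $e^{-\gamma\tau_b}$ are comparable on $[0,x_1]$, and both are $O(\sqrt E)$ beyond $x_1$. H\"older's inequality and $\gamma^{-1}\le\sqrt\mu$ give, for $0\le t\le1$,
\begin{equation}\label{eq:hold}
\|qe^{-2\gamma t\tau_a}\|_{L^1(0,x_1)}+\gamma^{-1}\|qe^{-2\gamma t\tau_a}\|_{L^2(0,x_1)}\le CN^t\mu^{1-t}.
\end{equation}

\begin{lemma}\label{le:sep}
We have $\hN\le CN+E_0/\mu$.
\end{lemma}

\begin{proof}
This is clear if $x_1=x_0$. Otherwise $Q(x_1)=\mu$, and we choose $x_2<x_1$ with $Q(x_2)=\mu/4$. By \eqref{eq:sep}, $\sqrt Q$ is uniformly Lipschitz, so $x_1-x_2\ge c\sqrt\mu$. Cauchy--Schwarz gives $\mu/4\le e^{2\gamma\tau_a(x_2)}N$. Hence $E/\mu\le4\mu^{-2}e^{-c\gamma\sqrt\mu}N\le CN$, because $\gamma\sqrt\mu=\gamma^{1/8}$.
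\end{proof}

\subsection{Global Linearization}

\begin{proposition}\label{pr:key}
The two systems \eqref{eq:fg} are invertible, with inverses of norm at most $C|k|^3e^{\bar\nu\gamma}$, and
\[
\|\Psi_{a,b}-\Lin_bq\|_{L^2(\xi_0,\infty)}\le C\gamma^{-1/4}\hN .
\]
\end{proposition}

\begin{proof}
Let $\phi^a_\kappa$ and $\phi^b_\kappa$ be the direct waves of Lemma~\ref{le:wave}, and let $\chi_\kappa$ be the transposed waves for $b$. For $\xi<\gamma$, put $\vartheta=(\gamma-\xi)/(2\gamma)\in(0,\frac12)$.

\emph{Step 1: the systems \eqref{eq:fg}.} If $w$ solves $B_b(\cdot,w)=g\cdot J_0(\cdot)$, then $J_xw=(H_b^{0,x})^Tg$. Each system therefore asks for a direct or transposed response $\phi$ with $\phi(0)=1$ and $l(\phi):=l\cdot J_{x_\xi}\phi=0$.

The functional $l$ annihilates the first term of \eqref{eq:wave} when $\kappa=k$. For both families $\phi_\kappa=\phi^b_\kappa$ and $\phi_\kappa=\chi_\kappa$, we obtain $|l(\phi_{k'})|\ge c|k|e^{-\xi\tau_b(x_\xi)}$ and
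\begin{equation}\label{eq:ratio}
\Big|\frac{l(\phi_k)}{l(\phi_{k'})}\Big|\le C\varpi,\qquad
\varpi=\begin{cases}\gamma^{-1}E^\vartheta,&\xi<\gamma,\\|k|^{-1}+e^{-2\gamma\tau_b(1)},&\xi\ge\gamma.\end{cases}
\end{equation}
Here we used $e^{-(\gamma-\xi)\tau_b(x_0)}\le CE^\vartheta$. Also $\varpi=O(1/\gamma)$, $\phi_k(0)=1+O(1/\gamma)$ and $\phi_{k'}(0)=O(1)$. With $|f_\kappa|\le C|k|^3$, this proves the claim about the inverses. It also gives
\[
f=\alpha_bf_k^b+\beta_bf_{k'}^b,\qquad w=\alpha^*\chi_k+\beta^*\chi_{k'},\qquad
\alpha_b,\alpha^*=1+O(1/\gamma),\quad|\beta_b|+|\beta^*|\le C\varpi .
\]

\emph{Step 2: the response of the other beam.} Let $u=\alpha\phi_k^a+\beta\phi_{k'}^a$ be the response of beam $a$ to $f$. We claim that $\alpha=1+O(1/\gamma)$ and
\begin{align}
|\beta|+|\beta^*|&\le C(|k|^{-1}+E)&&(\xi\ge\gamma),\label{eq:high}\\
|\beta|\le C\gamma^{-3/4}(\hN/\mu)^\vartheta,\qquad|\beta^*|&\le C\gamma^{-1}(\mu\hN)^\vartheta&&(\xi<\gamma).\label{eq:low}
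\end{align}
The bounds on $\beta^*$ follow from \eqref{eq:ratio}. The term $\beta_bf_{k'}^b$ contributes $O(\varpi)$ to $\alpha$ and $\beta$, which is within the claimed bounds.

It remains to consider $f_k^b=\alpha^\circ f_k^a+\beta^\circ f_{k'}^a$. Since $a(0)=b(0)$, equation \eqref{eq:tip} gives
\[
|\alpha^\circ-1|+|\beta^\circ|\le C\big(|k|^{-1}+e^{-(\gamma+\gamma_-)\min(\tau_a(1),\tau_b(1))}\big).
\]
This proves the bound on $\alpha$ and \eqref{eq:high}.

For $\xi<\gamma$ we need an exponentially better bound on $\beta^\circ$. The function $v=\alpha^\circ\phi_k^a+\beta^\circ\phi_{k'}^a-\phi_k^b$ satisfies the equation of Lemma~\ref{le:res} with $h=-q(\phi_k^b)''$, and $|h|\le C\gamma^2|q|e^{-\gamma\tau_b}$. Take $\psi=\xi\tau_a(\min(x,x_1))$. Use \eqref{eq:hold} with $t=\vartheta$ on $[0,x_1]$, and the last bound of \eqref{eq:sep} beyond $x_1$. The result is
\[
\|e^\psi v\|_\infty\le C\gamma N^\vartheta\mu^{1-\vartheta}+C\sqrt\mu\,E^\vartheta\le C\gamma\mu(\hN/\mu)^\vartheta .
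\]
At $x_1$, equations \eqref{eq:wave} and \eqref{eq:sep} give
\[
|\phi_k^b-\alpha^\circ\phi_k^a|\le C(\gamma\mu+\sqrt\mu+\gamma^{-1})e^{-\gamma\tau_a(x_1)},\qquad|\phi_{k'}^a|\ge ce^{-\xi\tau_a(x_1)}.
\]
Evaluating $v$ at $x_1$ therefore yields $|\beta^\circ|\le C\gamma\mu(\hN/\mu)^\vartheta$. As $\gamma\mu=\gamma^{-3/4}$, this proves \eqref{eq:low}.

\emph{Step 3: the unwanted waves.} We have $B_a(u,w)=g\cdot H_b^{0,0}f$ and $B_b(u,w)=g\cdot H_a^{0,0}f$. Subtracting,
\begin{equation}\label{eq:recip}
g\cdot(H_b^{0,0}-H_a^{0,0})f=\int_0^1q\,u''w''\,dx .
\end{equation}
With $I_{\kappa\lambda}=k^{-4}\int q(\phi_\kappa^a)''\chi_\lambda''$, this becomes
\[
\Psi_{a,b}=\alpha\alpha^*I_{kk}+\Psi_1,\qquad\Psi_1=\beta\alpha^*I_{k'k}+\alpha\beta^*I_{kk'}+\beta\beta^*I_{k'k'} .
\]
Lemma~\ref{le:wave} gives
\[
|I_{\kappa\lambda}|\le C\|qe^{-\kappa\tau_a-\lambda\tau_b}\|_1+C|k|^{-1}\|qe^{-\kappa\tau_a-\lambda\tau_b}\|_2 .
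\]
For $\xi\ge\gamma$, each integral in $\Psi_1$ is at most $C\min(\hN,|k|^{-1})$. So \eqref{eq:high} gives $|\Psi_1|\le C\hN/|k|$. For $\xi<\gamma$, split at $x_1$ and use \eqref{eq:hold}:
\[
|I_{kk'}|+|I_{k'k}|\le C(N^{1-\vartheta}\mu^\vartheta+E^{1-\vartheta})\le C\hN^{1-\vartheta}\mu^\vartheta,\qquad|I_{k'k'}|\le C\hN^{1-2\vartheta}.
\]
So \eqref{eq:low} gives $|\Psi_1|\le C\gamma^{-3/4}\hN$. This range has length at most $\gamma$, and $\int_0^\infty|k|^{-2}d\xi=\pi/(2\gamma)$. Hence
\[
\|\Psi_1\|_{L^2(\xi_0,\infty)}\le C\gamma^{-1/4}\hN .
\]

\emph{Step 4: remainders and echoes.} Let $\Theta=\tau_a+\tau_b$ and $I=\int qA_aA_b\nu_a^2\nu_b^2e^{-k\Theta}dx$. We show that
\begin{equation}\label{eq:Ikk}
|I_{kk}-I|\le C\hN/|k| .
\end{equation}
Insert \eqref{eq:wave} into $I_{kk}$. Terms containing a remainder contribute at most $C|k|^{-1}\|qe^{-\gamma\Theta}\|_2\le C\hN/|k|$. For $\xi<\gamma$, the echoes have relative size $O(e^{-c\gamma})$ on $[0,x_1]$, so they contribute $O(N/\gamma+E)=O(\hN/|k|)$.

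For $\xi\ge\gamma$, each remaining term is an integral of $qe^\Phi$ times a uniformly bounded, uniformly Lipschitz amplitude, where
\[
\Phi=-k\Theta(1)-\lambda(\tau_a(1)-\tau_a)-\lambda'(\tau_b(1)-\tau_b).
\]
Here $\lambda,\lambda'\in\{-k,k,k'\}$ are not both $-k$. If $\lambda'\ne-k$, then
\[
|e^\Phi|\le e^{-\gamma(\tau_a+2\tau_b(1)-\tau_b)}\le CE,
\]
as one checks separately for $x\le x_1$ and $x\ge x_1$. The case $\lambda\neq-k$ is symmetric.

The function $kq/\Phi'$ is bounded in $W^{1,\infty}$. Indeed $|\Phi'|\ge c|k|$ unless $\Phi'=\pm k(\nu_a-\nu_b)$, and in that case $q/(\nu_a-\nu_b)$ is a smooth function of $(a,b,\varrho)$. One integration by parts bounds the term by $CE/|k|$. This proves \eqref{eq:Ikk}.

\emph{Step 5: comparison of the phases.} Put $F_{ab}=qA_aA_b\nu_a^2\nu_b^2/\Theta'$ and $F_{bb}=qA_b^2\nu_b^3/2$. Then $I$ and $\Lin_bq$ are the Laplace transforms at $k$ of
\[
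\varphi_1=F_{ab}\circ\Theta^{-1},\qquad\varphi_2=F_{bb}\circ(2\tau_b)^{-1},
\]
both extended by zero. Let $z\le z_1:=\min(\Theta(x_1),2\tau_b(x_1))$ and $x=(2\tau_b)^{-1}(z)$. By \eqref{eq:sep},
\[
|\Theta^{-1}(z)-x|\le CQ(x),\qquad|F_{ab}-F_{bb}|\le Cq^2\le CQ .
\]
Since $F_{ab}$ is uniformly Lipschitz, $|\varphi_1-\varphi_2|(z)\le CQ(x)$. For $z>z_1$ both functions are bounded. Plancherel's theorem and Young's convolution inequality now give
\[
\|I-\Lin_bq\|_{L^2(d\xi)}\le C\|Qe^{-2\gamma\tau_a}\|_2+CE\le C(N/\gamma+E)\le C\hN/\gamma .
\]
Plancherel also gives $\|\Lin_bq\|_{L^2(d\xi)}\le C\hN$. Since $\alpha\alpha^*=1+O(1/\gamma)$, Steps 3--5 prove the proposition.
\end{proof}

\subsection{The Iteration}\label{ss:it}

Integration by parts and the bound $|y_a^{x,x'}(t)|\le Ce^{\sigma_1t}$ give
\begin{equation}\label{eq:trunc}
|\widetilde H(s)-H(s)|\le C|s|^3(\delta+e^{-T\re s})\qquad(\re s\ge\sigma_1+1).
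\end{equation}
For $\xi\le\Xi$, the quantity $|s|$, the matrices in \eqref{eq:fg}, and their inverses are bounded by $e^{C\gamma}$, with $C$ independent of $\xi_0$. So there is a constant $D$, independent of $\xi_0$, with the following property. If $\delta\le e^{-D\gamma}$ and $2\xi_0T\ge D$, then the perturbed systems are invertible and
\[
\|\widetilde\Psi_n-\Psi_{\aref,a_n}\|_{L^2(\xi_0,\Xi)}\le e^{-2\bar\nu\gamma}.
\]
Fix such a $\xi_0$, large enough for the preceding subsections. Constants may now depend on it.

Every real $\varphi\in L^2(0,2\bar\nu)$ has a Fourier transform satisfying
\begin{equation}\label{eq:up}
\|\widehat\varphi\|_{L^2(\xi_0,\infty)}\ge c\|\varphi\|_{L^2}.
\end{equation}
Indeed, the unitary Fourier transform followed by restriction to $(-\xi_0,\xi_0)$ is compact on $L^2(0,2\bar\nu)$, so it attains its norm. That norm is less than one because $\widehat\varphi$ is entire. Finally, $|\widehat\varphi|$ is even.

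Apply Proposition~\ref{pr:key} with $a=\aref$ and $b=a_n$, and put $r=a_{n+1}-\aref$. Since $\aref$ is feasible and $e^{-2\bar\nu\gamma}\le E_0\le\mu\hN$,
\[
\|\Lin_br\|_{L^2(\xi_0,\Xi)}\le2\|\widetilde\Psi_n-\Lin_bq\|_{L^2(\xi_0,\Xi)}\le C\gamma^{-1/4}\hN .
\]
Integration by parts gives $|\Lin_br|\le C/|k|$, so the range $\xi>\Xi$ adds at most $C\Xi^{-1/2}\le CE_0$. Change variables to $z=2\tau_b$ and use \eqref{eq:up}. This gives $\|re^{-2\gamma\tau_b}\|_2\le C\gamma^{-1/4}\hN$. Splitting at $x_1$ gives $\|re^{-2\gamma\tau_a}\|_2\le C\|re^{-2\gamma\tau_b}\|_2+CE$.

By Lemma~\ref{le:sep}, the errors $N_n=\|(a_n-\aref)e^{-2\gamma\tau_{a}}\|_2$ therefore satisfy
\[
N_{n+1}\le C\gamma^{-1/4}N_n+C\gamma^{3/2}E_0 .
\]
For $\gamma\ge\gamma_0$, it follows that $N_n\le C\gamma^{-n/5}+C\gamma^{3/2}E_0$. By \eqref{eq:sep},
\[
\max_{[0,\ell]}|a_n-\aref|^2\le Ce^{2\gamma\tau_a(\ell)}N_n
\le Ce^{2\bar\nu\gamma}\gamma^{-n/5}+C\gamma^{3/2}e^{-2\gamma(\tau_a(x_0)-\tau_a(\ell))}.
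\]
After increasing $\gamma_0$, this is \eqref{eq:main}. Its first term is at most the second once $n\ge C\gamma/\log\gamma$. \qed

\section{Proofs of Theorem~\ref{th:id} and Corollary~\ref{co:stat}}\label{app:id}

\begin{proof}[Proof of Theorem~\ref{th:id}]
It suffices to consider $[\G(a)-\G(b)]\le\delta$ with $\delta>0$ small. Suppose first that $a(0)=b(0)$. Run Algorithm~\ref{alg} with $\aref=a$, measured record $\G(b)$, an exact solver and $a_0=b$. Then $\widetilde\Psi_n=0$ and $a_n=b$ for all $n$. Theorem~\ref{th:conv} gives $\max_{[0,\ell]}|a-b|\le2\delta^\varepsilon$.

In general, take $\xi=\gamma$ in Lemma~\ref{le:wave}, so that $s=2\gamma^2$ is real. Expanding $e_1$ in the basis \eqref{eq:tip} gives
\[
e_1\cdot H_a^{0,0}(s)e_1=\sqrt2\,s^{-3/2}a(0)^{-1/4}\varrho(0)^{-3/4}\big(1+O(s^{-1/2})\big).
\]
With \eqref{eq:trunc}, this yields $|a(0)-b(0)|\le C(s^{-1/2}+s^{9/2}\delta)$. The choice $s=\delta^{-1/5}$ gives the bound $C\delta^{1/10}$.

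Put $\tilde b=b\,a(0)/b(0)\in\U_{2K}$. Identity \eqref{eq:recip} holds for arbitrary fields and tip loads. With \eqref{eq:H}, it gives $|H_b^{0,0}-H_{\tilde b}^{0,0}|\le C\delta^{1/10}|s|^{3/2}$ on a right half-plane. Dividing by $s^3$ and inverting, we get $[\G(b)-\G(\tilde b)]\le C\delta^{1/10}$. Now apply the first case to $a$ and $\tilde b$ in $\U_{2K}$. Uniqueness follows because $K$ and $\ell<1$ are arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:stat}]
The set $\U_K$ is compact in $C[0,1]$. By \eqref{eq:recip} and dominated convergence in the inversion integral, $\G$ is continuous into $C[0,T]$. Let $\Phi_{N_t}$ be the negative log-likelihood. A finite net and the law of large numbers give
\[
N_t^{-1}\big(\Phi_{N_t}(a)-\Phi_{N_t}(\aref)\big)\longrightarrow(2\sigma_\eta^2T)^{-1}\|\G(a)-\G(\aref)\|_{L^2(0,T)}^2
\]
in probability, uniformly in $a$. By Theorem~\ref{th:id}, the limit is at least some $4c>0$ outside a given open neighborhood of $\aref$. It is at most $c$ on a smaller neighborhood, which has positive prior mass. The posterior mass outside is thus $O(e^{-cN_t})$ with probability tending to one.

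For the second claim, interpolate the samples by a step function. Its error in $[\,\cdot\,]$ is at most $CN_t^{-1/4}+(T/N_t)\max_j|\sum_{i\le j}\eta_i|$. By Kolmogorov's maximal inequality, this is at most $C'N_t^{-1/4}$ with probability at least $99.7\%$. Apply Theorem~\ref{th:conv}.
\end{proof}

\section{Proof of Theorem~\ref{th:euler}}\label{app:euler}

\emph{Energy estimate.} The boundary matrix $\sum n_j\mathsf A_j$ has constant rank two and quadratic form $2p\,v\cdot n$. The condition $v\cdot n=0$ is therefore maximal nonnegative. We use the theory of symmetric positive systems~\cite{LP,Rau}. It gives a constant $C_0$ such that, for $\re s>C_0$ and $F\in L^2$, the problem $\mathsf LW=F$, $v\cdot n=0$ has a unique $L^2$ solution, with $(\re s-C_0)\|W\|\le\|F\|$. Green's formula holds for this solution against $H^1$ test functions.

Extend $\psi$ by constants outside $[0,1]$, and put $\tilde\psi=\psi\circ X$. Applying the estimate to $e^{\tilde\psi}W$ gives
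\begin{equation}\label{eq:energy}
\|e^{\tilde\psi}W\|\le2(\re s)^{-1}\|e^{\tilde\psi}F\|\qquad(\re s>\sigma_0+c_F\|\psi'\|_\infty)
\end{equation}
for suitable $\sigma_0$ and $c_F$. Unmarked norms in this appendix are those of $L^2(\Omega_F)$.

\emph{Liftings.} In a collar of $\Gamma$, solve the eikonal equation
\[
1-\bar v\cdot\nabla\theta=\bar c|\nabla\theta|,\qquad\theta=0,\quad\nabla\theta=n/\bar c\quad\text{on }\Gamma .
\]
This problem is noncharacteristic. Indeed, with $\hat n=\nabla\theta/|\nabla\theta|$, the ray field $\bar v+\bar c\hat n$ is transversal to $\Gamma$. Let $\pi$ be the projection onto $\Gamma$ along the rays.

The symmetric matrix $\mathsf P=I-\sum\partial_j\theta\,\mathsf A_j$ has kernel spanned by $r=\sqrt{\bar\rho}\,(1,\hat n,0)$, and the vector $(r\cdot\mathsf A_jr)_j$ is parallel to the rays. For a function $g$ on $\Gamma$, put $\tilde g=g\circ\pi$. Then $\sum\partial_j\tilde g\,\mathsf A_jr$ is orthogonal to $r$. So we can solve $\mathsf PU[g]=-\sum\partial_j\tilde g\,\mathsf A_jr$, with $U[g]$ linear in $\nabla\tilde g$ and with smooth coefficients. By adding a multiple of $r$, we make its velocity part orthogonal to $\hat n$.

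Let $\chi$ be a smooth cutoff in the collar, equal to one near $\Gamma$, and set
\[
\mathsf E_1g=\chi e^{-s\theta}\tilde gr,\qquad\mathsf E_2g=\chi e^{-s\theta}(\tilde gr+s^{-1}U[g]).
\]
Both have normal velocity $g$ on $\Gamma$. Direct substitution gives
\begin{align*}
|\mathsf E_1g|+|\mathsf L\mathsf E_1g|&\le Ce^{-\theta\re s}\,(|g|+|\nabla_\Gamma g|)\circ\pi,\\
|\mathsf E_2g|+|\mathsf L\mathsf E_2g|&\le Ce^{-\theta\re s}\,\big(|g|+|s|^{-1}(|\nabla_\Gamma g|+|\nabla_\Gamma^2g|)\big)\circ\pi .
\end{align*}
After changing the sign of the velocity variables, the transpose $\mathsf L^T$ has the form \eqref{eq:euler} with $-\bar v$ in place of $\bar v$. It therefore has liftings $\mathsf E_1^*,\mathsf E_2^*$ with the same properties. For large $c_F$ we have $|\tilde\psi-\tilde\psi\circ\pi|\le\theta\re s$, so the weights in these bounds can be evaluated on $\Gamma$.

\emph{The load.} By \eqref{eq:area} and the clamped conditions, $\zeta=\zeta[u]\in H^2(\Gamma)$. The function
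\[
W_0=s\,\mathsf E_2\zeta+\mathsf E_1(\bar v\cdot\nabla\zeta+b_0\zeta)\in H^1(\Omega_F)
\]
satisfies \eqref{eq:slip}, and \eqref{eq:area} gives
\[
\|e^{\tilde\psi}\mathsf LW_0\|+\|e^{\tilde\psi}W_0\|_{L^2(\Gamma)}\le C\|u\|_{s,\psi}.
\]
The unique solution is $W=W_0+W_1$, where $\mathsf LW_1=-\mathsf LW_0$ and $W_1$ has zero normal velocity. It is holomorphic in $s$ in the graph norm and respects conjugation.

Let $p_1$ be the pressure of $W_1$. For any $\Phi\in H^1$ with normal velocity $\zeta[w]$, Green's formula gives
\[
\int_\Gamma p_1\,\zeta[w]\,dS=\int_{\Omega_F}(W_1\cdot\mathsf L^T\Phi-\mathsf LW_1\cdot\Phi).
\]
With \eqref{eq:energy}, we conclude that
\[
|\A(s;u,w)|\le C\|u\|_{s,\psi}\big(\|e^{-\psi}w\|_2+\|e^{-\tilde\psi}\Phi\|+(\re s)^{-1}\|e^{-\tilde\psi}\mathsf L^T\Phi\|\big).
\]
The choice $\Phi=\mathsf E_1^*\zeta[w]$ proves \eqref{eq:A2}. The choice $\Phi=\mathsf E_2^*\zeta[w]$, with $\psi=0$, gives $|\A|\le C|s|^{-1}\|u\|_{s,0}\|w\|_{s,0}$, which proves \eqref{eq:A1}. \qed

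\section{Proof of Proposition~\ref{pr:counter}}\label{app:counter}

Call a quantity negligible if it is $O(|s|^{-m})$ for every $m$, uniformly on a right half-plane. Put $L_a=\partial_x^2a\partial_x^2$. With both ends clamped, $(L_a+s^2)^{-1}:L^2\to H^4$ is polynomially bounded for $\re s\ge1$.

Choose linearly independent real $\varphi_1,\varphi_2\in C_c^\infty(\{\omega>0\})$. For $d\in\C^2$, let $u_a$ solve
\[
(L_a+s^2)u_a=d\cdot\varphi,\qquad J_0u_a=d,\qquad J_1u_a=0 .
\]
Define $\mathsf K_ad=(u_a'''(0),-u_a''(0))$ and $\mathsf T_ad=\int u_a\varphi\,dx\in\C^2$. Make the same definitions for $b$, with the same $\varphi$.

Write $u_a=u_a^0+u_a^1$, where $u_a^0$ solves the homogeneous equation with the given boundary values. Then $u_a^1$ has the asymptotic expansion $\sum_{j\ge0}(-1)^js^{-2j-2}L_a^j(d\cdot\varphi)$, so its contribution to $\mathsf K_a$ is negligible. The integral $\int u_a^0\varphi=(-s^{-2})^m\int u_a^0L_a^m\varphi$ is also negligible. Hence
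\[
\mathsf T_a-\mathsf T_b=s^{-4}\Big(\int\omega\,\varphi_i''\varphi_j''\Big)_{i,j}+O(|s|^{-6}),
\]
and the matrix in parentheses is positive definite.

We next show that $\mathsf K_a-\mathsf K_b$ is negligible. Take $k^4=-s^2$ and iterate the diagonalization in Lemma~\ref{le:Z} for $u_a^0$, with no load. For each $m$ and large $|k|$, this gives
\[
Y=P_m^aZ,\qquad Z'=(\mathsf D_m^a+O(|k|^{-m}))Z,
\]
where $\mathsf D_m^a=k\nu_a\Omega+O(1)$ is diagonal. The matrices $P_m^a$ and $\mathsf D_m^a$ depend only on $k$ and finitely many derivatives of $a$ at $x$. The remainder bound also holds after differentiation in $x$.

The map $\iota=\tau_a^{-1}\circ\tau_b$ is the identity near both ends. Put
\[
\widetilde Y(x)=P_m^b(x)\exp\Big(\int_0^x\mathsf D_m^b-\int_0^{\iota(x)}\mathsf D_m^a\Big)Z(\iota(x)).
\]
The exponent is bounded because its terms of order $k$ cancel. It vanishes near both ends because the two damage fields are translates. The first component $\tilde u$ of $\widetilde Y$ thus equals $u_a^0$ near the ends. It satisfies $(L_b+s^2)\tilde u=O(|k|^{C-m})|d|$, with $C$ independent of $m$. Applying the resolvent bound to $\tilde u-u_b^0$ proves the claim.

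It follows that $\Lambda(s)=-(\mathsf K_a-\mathsf K_b)(\mathsf T_a-\mathsf T_b)^{-1}$ is holomorphic and negligible for large $\re s$. Choose real smooth $\zeta_1,\zeta_2$ supported in $[0,\frac14)$, with $J_0\zeta_j=0$ and with $(\zeta_j'''(0),-\zeta_j''(0))$ the $j$th unit vector. Define
\[
\A(s;u,w)=-\int_0^1w\,\Big[J_0u\cdot\varphi+\Big(\Lambda(s)\int_0^1u\varphi\Big)\cdot(\partial_x^4+s^2)\zeta\Big]dx .
\]
This form has rank at most four, respects conjugation, and satisfies $|\A|\le C\|u\|_{s,0}\|w\|_2$. That gives \eqref{eq:A1}, and \eqref{eq:A2} for $\psi=0$.

The function $u_a+(\Lambda\mathsf T_ad)\cdot\zeta$ solves \eqref{eq:fw} with tip values $d$ and tip load $(\mathsf K_a+\Lambda\mathsf T_a)d$. By the choice of $\Lambda$, this load equals $(\mathsf K_b+\Lambda\mathsf T_b)d$. Hence $H_a^{0,0}=H_b^{0,0}$. \qed

\end{document}
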